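# The Time-Continuous Mass Transport Problem and its Resolution by a Perturbed Hopf–Lax Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the Benamou–Brenier theorem for the quadratic cost and compactly supported densities in $\mathbb R^d$. The value of the minimum and the uniqueness of the minimizer, among all weak solutions of the conservation law, are read from a single identity.

## 1 Introduction

The mass transport problem of Monge and Kantorovich compares two distributions of mass through the cost of moving one onto the other. Benamou and Brenier [2] showed that, for the quadratic cost, it is a least action problem for a density and a velocity field.

The setting is that of [2]. Let $\rho_0,\rho_T\ge 0$ be bounded measurable functions on $\mathbb R^d$, with compact support and integral 1. A map $M$ *transports* $\rho_0$ to $\rho_T$ if

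$$\int h(M(y))\rho_0(y)\,dy=\int h(x)\rho_T(x)\,dx \tag{1}$$

for every continuous $h$. The only fact we need about such maps is the existence part of Brenier's theorem [5]. Its known short proof is reproduced in section 3.

**Theorem 1.1** *There is a convex function $\Phi$, differentiable $\rho_0$-almost everywhere, whose gradient transports $\rho_0$ to $\rho_T$.*

The Wasserstein distance is given by

$$d_{Wa}(\rho_0,\rho_T)^2=\inf\int|x-y|^2\,d\mu(y,x), \tag{2}$$

where $\mu$ ranges over the probability measures with marginals $\rho_0$ and $\rho_T$.

Fix $T>0$ and let $S=(0,T)\times\mathbb R^d$. Consider a nonnegative Borel measure $\rho$ on $S$ and a Borel field $v:S\to\mathbb R^d$, with $\rho$ and $|v|\rho$ finite on bounded sets. The pair $(\rho,v)$ is *admissible* if it solves

$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \rho(0,\cdot)=\rho_0,\qquad\rho(T,\cdot)=\rho_T$$

in the weak sense, that is, if

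$$\int_S(\partial_t\varphi+v\cdot\nabla\varphi)\,d\rho=\int\varphi(T,x)\rho_T(x)\,dx-\int\varphi(0,y)\rho_0(y)\,dy \tag{3}$$

for all $\varphi\in C_c^1(\mathbb R\times\mathbb R^d)$ (equivalently, by density, all smooth such $\varphi$). No regularity is required of $v$, and $\rho$ may be singular or have unbounded support. The purpose of this paper is a new proof of Theorem 1.2 of [2] in this class.

**Theorem 1.2** *Let $\rho_0,\rho_T$ be as above, and let $\Phi$ be any function as in theorem 1.1, possibly equal to $+\infty$ outside a convex set. Then*

$$d_{Wa}(\rho_0,\rho_T)^2=\inf_{(\rho,v)\ \mathrm{admissible}}\ T\int_S|v|^2\,d\rho. \tag{4}$$

*Exactly one pair attains the infimum, $v$ being understood $\rho$-almost everywhere. Its measure $\rho$ has a density and, for every continuous $f$,*

$$\int_S f\,d\rho=\int_0^T\!\!\int f\Big(t,y+t\frac{\nabla\Phi(y)-y}{T}\Big)\rho_0(y)\,dy\,dt, \tag{5}$$

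$$\int_S f\,v\,d\rho=\int_0^T\!\!\int\frac{\nabla\Phi(y)-y}{T}\,f\Big(t,y+t\frac{\nabla\Phi(y)-y}{T}\Big)\rho_0(y)\,dy\,dt. \tag{6}$$

Since the minimizer has a density, the theorem also holds when only densities $\rho(t,x)$ compete. The following remarks place the proof among the earlier ones.

*-Lagrangian proofs*

The argument of [2] applies Jensen's inequality along the flow of $v$, so it needs $v$ to have a flow. For weak solutions, one mollifies the pair, solves the resulting differential equation and passes to the limit, or one invokes the superposition principle (see [1], chapter 8, and [13], chapter 5). Uniqueness then comes from the equality case on path space, or from the description of Wasserstein geodesics.

*-Eulerian proofs*

The optimality conditions in [2] already contain the equation $\partial_t\phi+|\nabla\phi|^2/2=0$. Testing the conservation law against its solutions or subsolutions is a classical way to bound the action from below; see Otto and Villani [12], Brenier [6] and Kuwada [9]. The works closest to ours are those of Bernard and Buffoni [3] and Wolansky [14]. There an optimal $\phi$ determines the *velocity* of every minimizer. To determine the *density*, a second argument shows that this velocity is locally Lipschitz and that minimizers are carried by its flow. These works, like [1], treat more general data or costs, which we do not consider.

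*-The simplification*

We remove the second argument. One term $\epsilon\int_t^1f\,ds$ (for $T=1$) is inserted in the Hopf–Lax formula. The resulting function is still $C^1$ for $0<t<1$, and testing (3) against it gives the identity (13) below. At $\epsilon=0$, this identity gives the minimum and the velocity. For $\epsilon$ of either sign, it gives the density. The competing pair is never regularized and no differential equation is solved. No Lipschitz estimate on a velocity, uniqueness theorem for the conservation law, or metric property of $d_{Wa}$ is used.

*-Borrowed ideas*

The case $\epsilon=0$ is the classical Eulerian argument. The differentiability of the minimum in lemma 2.1 goes back to Moreau [11] and Danskin [7]. Perturbing a potential in order to identify an image measure is the idea of Gangbo's proof [8] of theorem 1.1. The link between perturbed Hamilton–Jacobi equations and linear transport equations is also known; see for instance [4]. The interpolation (5) and its absolute continuity are due to McCann [10]. What appears to be new is the time-dependent perturbation, and the identity (13) through which it yields the whole theorem.

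## 2 Justification of the time-continuous formula

### 2.1 Reformulation

Replacing $t$ by $t/T$, $v$ by $Tv$, and $\rho$ by $1/T$ times its image, we may take $T=1$.

Choose a bounded Borel set $E$ of full $\rho_0$-measure, at whose points $\Phi$ is differentiable and on which $\nabla\Phi$ is bounded. Let $\Phi_1$ be the supremum of the affine functions tangent to $\Phi$ at the points of $E$. It is convex and Lipschitz on $\mathbb R^d$. It lies between these affine functions and $\Phi$, so it is differentiable at the points of $E$, with gradient $\nabla\Phi$. Take a constant $c$ such that $\Phi_1+c>|y|^2/2$ on $E$, and put

$$\psi(y)=\max\big(\Phi_1(y)+c-|y|^2/2,\ 0\big).$$

Then:

- $\psi$ is Lipschitz and has compact support;
- $\psi+|y|^2/2$ is convex;
- $\psi$ is differentiable at each $y\in E$, with $\nabla\psi(y)=\nabla\Phi(y)-y$.

We write

$$X(t,y)=y+t\nabla\psi(y),\qquad C=\int|\nabla\psi|^2\rho_0\,dy.$$

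### 2.2 The test function

Fix $f\in C_c^\infty(\mathbb R\times\mathbb R^d)$ whose spatial Hessian lies between $-I$ and $I$. For $|\epsilon|\le1$ and $0<t\le1$, define

$$g_\epsilon(t,y)=\psi(y)+\epsilon\int_t^1f(s,y)\,ds,\qquad H_\epsilon(t,x,y)=g_\epsilon(t,y)+\frac{|x-y|^2}{2t},$$

$$\phi_\epsilon(t,x)=\min_{y}H_\epsilon(t,x,y). \tag{7}$$

At $t=0$, define $g_\epsilon$ by the same formula and let $\phi_\epsilon=g_\epsilon$. The minimum exists because $g_\epsilon$ is bounded and continuous.

As a function of $y$, $H_\epsilon$ is the sum of the convex function $\psi+|y|^2/2$ and of a smooth function whose Hessian is at least

$$\Big(\frac1t-1-(1-t)\Big)I=\frac{(1-t)^2}{t}\,I.$$

So $H_\epsilon$ is convex in $y$, and strictly convex if $t<1$. For $(t,x)\in S$, we call $Y_\epsilon(t,x)$ its unique minimizer and set

$$u_\epsilon(t,x)=\frac{x-Y_\epsilon(t,x)}{t}.$$

Neither $Y_0$ nor $u_0$ depends on $f$. The critical points of a convex function are its minimizers, so for $y\in E$ and $0<t\le 1$,

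$$y\ \text{ minimizes }\ H_0(t,x,\cdot)\quad\Longleftrightarrow\quad x=X(t,y). \tag{8}$$

**Lemma 2.1** *The point $Y_\epsilon(t,x)$ is continuous in $(\epsilon,t,x)\in[-1,1]\times S$. The function $\phi_\epsilon$ is continuous on $[0,1]\times\mathbb R^d$ and $C^1$ on $S$, where*

$$\nabla\phi_\epsilon=u_\epsilon,\qquad\partial_t\phi_\epsilon=-\tfrac12|u_\epsilon|^2-\epsilon f(t,Y_\epsilon). \tag{9}$$

*The functions $\phi_\epsilon$, $u_\epsilon$ and $f(t,Y_\epsilon)$ are bounded and vanish for large $|x|$, uniformly in $\epsilon$ and $t$.*

**Proof.** Let $L$ be a common Lipschitz constant of the functions $g_\epsilon(t,\cdot)$. If $Y$ is a minimizer in (7), comparison with $y=x$ gives $|x-Y|^2/2t\le L|x-Y|$, that is,

$$|x-Y|\le2Lt. \tag{10}$$

Hence $|u_\epsilon|\le 2L$, and for all $t\in[0,1]$,

$$\phi_\epsilon(t,x)=\min_{|w|\le2L}\big[g_\epsilon(t,x-tw)+t|w|^2/2\big],$$

which is bounded and continuous. For large $|x|$, both $\psi$ and $f$ vanish within distance $2L$ of $x$, so $Y=x$ and the three functions vanish. The continuity of $Y_\epsilon$ follows from (10) and uniqueness, since a limit of minimizers is a minimizer.

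Finally, for $z=(t,x)$ and $z'$ in $S$,

$$H_\epsilon(z',Y_\epsilon(z'))-H_\epsilon(z,Y_\epsilon(z'))\ \le\ \phi_\epsilon(z')-\phi_\epsilon(z)\ \le\ H_\epsilon(z',Y_\epsilon(z))-H_\epsilon(z,Y_\epsilon(z)).$$

As $\nabla_zH_\epsilon$ and $Y_\epsilon$ are continuous, both bounds equal $\nabla_zH_\epsilon(z,Y_\epsilon(z))\cdot(z'-z)+o(|z'-z|)$. This is (9). ∎

### 2.3 The identity

At $t=1$ the perturbation disappears, and $\phi_\epsilon(1,\cdot)=\phi_0(1,\cdot)$. By (7) and (8),

$$\phi_0(1,x)-\psi(y)\le\tfrac12|x-y|^2,\quad\text{with equality if }y\in E\text{ and }x=\nabla\Phi(y). \tag{11}$$

Integrating the equality against $\rho_0$ and using (1), we get

$$\int\phi_0(1,x)\rho_T(x)\,dx-\int\psi(y)\rho_0(y)\,dy=\frac C2. \tag{12}$$

**Lemma 2.2** *Every admissible pair with finite action satisfies, for $|\epsilon|\le 1$,*

$$\int_S|v|^2\,d\rho-C=\int_S|v-u_\epsilon|^2\,d\rho+2\epsilon R(\epsilon), \tag{13}$$

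*where*

$$R(\epsilon)=\int_Sf(t,Y_\epsilon(t,x))\,d\rho-\int_0^1\!\!\int f(t,y)\rho_0(y)\,dy\,dt.$$

**Proof.** Formula (3) holds for $\varphi=\phi_\epsilon$. Indeed, it holds for $\phi_\epsilon(\delta+(1-2\delta)t,x)$, which is $C^1$ near $[0,1]\times\mathbb R^d$ and vanishes for large $|x|$, and lemma 2.1 lets us send $\delta$ to $0$ by dominated convergence.

By (9), the integrand on the left of (3) is

$$\tfrac12|v|^2-\tfrac12|v-u_\epsilon|^2-\epsilon f(t,Y_\epsilon).$$

By (12), the right side of (3) is $C/2-\epsilon\int_0^1\!\int f\rho_0\,dy\,dt$. ∎

### 2.4 Proof of theorem 1.2

#### 2.4.1 Step A: the value of the minimum

Integrate the inequality (11) against any $\mu$ in (2). By (12), $C\le\int|x-y|^2d\mu$. Equality holds when $\mu$ is the image of $\rho_0$ under $y\mapsto(y,\nabla\Phi(y))$. Therefore $C=d_{Wa}(\rho_0,\rho_T)^2$.

Identity (13) with $\epsilon=0$ shows that every admissible pair has action at least $C$, with equality only if $v=u_0$ $\rho$-almost everywhere.

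#### 2.4.2 Step B: the minimum is attained

Define $\rho$ by (5) and take $v=u_0$. By (8), $u_0(t,X(t,y))=\nabla\psi(y)$ for $y\in E$. So (6) holds and the action is $C$. The left side of (3) equals

$$\int\!\!\int_0^1\frac{d}{dt}\big[\varphi(t,X(t,y))\big]\,dt\ \rho_0(y)\,dy,$$

which is the right side of (3), by (1). The pair is thus admissible, and (4) is proved.

Since $\nabla\Phi$ is monotone, $|X(t,y)-X(t,y')|\ge(1-t)|y-y'|$ on $E$. For $t<1$, the preimage in $E$ of a Lebesgue null set under $X(t,\cdot)$ is therefore null. By Fubini's theorem, $\rho$ has a density.

#### 2.4.3 Step C: uniqueness

Let $(\rho,v)$ be any minimizer. The left side of (13) is zero, so

$$\epsilon R(\epsilon)\le0\qquad\text{for all }\epsilon\in[-1,1].$$

By lemma 2.1 and dominated convergence, $R$ is continuous. Hence $R(0)=0$.

Every $f\in C_c^\infty$ has a nonzero multiple satisfying the Hessian bound, and $R(0)$ is linear in $f$. We conclude that

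$$\text{the image of }\rho\text{ under }(t,x)\mapsto(t,Y_0(t,x))\text{ is }\rho_0(y)\,dy\,dt. \tag{14}$$

In particular, $Y_0(t,x)\in E$ for $\rho$-almost every $(t,x)$. By (8) and Step A, we then have, $\rho$-almost everywhere,

$$x=X(t,Y_0(t,x)),\qquad v(t,x)=u_0(t,x)=\nabla\psi(Y_0(t,x)).$$

Substituting these expressions in $\int_S f\,d\rho$ and $\int_S fv\,d\rho$, for any continuous $f$, and applying (14), we obtain (5) and (6). These formulas determine the pair. ∎

## 3 The convex potential

The function $\Phi$ is part of the statement of theorem 1.2, and section 2 uses only its convexity and (1). So that nothing is left to a reference, we recall Gangbo's proof [8] of theorem 1.1.

Let $B$ be a closed ball of center $0$ and radius $r$ containing both supports. For $b\in C(B)$, put

$$b^*(y)=\max_{x\in B}\,[x\cdot y-b(x)],\qquad J(b)=\int b^*\rho_0\,dy+\int b\,\rho_T\,dx.$$

The function $b^*$ is convex and $r$-Lipschitz on $\mathbb R^d$. The functional $J$ is continuous and is unchanged when a constant is added to $b$. It does not increase when $b$ is replaced by $b^{**}$, because $b^{**}\le b$ and $b^{***}\le b^*$ on $B$. So it suffices to minimize $J$ over the $r$-Lipschitz functions vanishing at $0$, and Ascoli's theorem provides a minimizer $b$.

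Let $\Phi=b^*$. Being convex and finite, it is differentiable almost everywhere. At a point $y$ of differentiability, every maximizer in $b^*(y)$ is a subgradient, hence equals $\nabla\Phi(y)$. Given $h\in C(B)$, let $x_\epsilon$ be a maximizer in $(b+\epsilon h)^*(y)$. Then $x_\epsilon\to\nabla\Phi(y)$ as $\epsilon\to0$, and

$$-\epsilon h(\nabla\Phi(y))\le(b+\epsilon h)^*(y)-b^*(y)\le-\epsilon h(x_\epsilon).$$

By dominated convergence, the derivative of $J(b+\epsilon h)$ at $\epsilon=0$ is $\int h\rho_T\,dx-\int h(\nabla\Phi)\rho_0\,dy$. It vanishes since $b$ is a minimizer, and this is (1). ∎

## References

[1] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[2] J.-D. Benamou, Y. Brenier, *The optimal time-continuous mass transport problem and its augmented Lagrangian numerical resolution*, INRIA Research Report 3356, 1998. See also Numer. Math. 84 (2000), 375–393.

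[3] P. Bernard, B. Buffoni, *Optimal mass transportation and Mather theory*, J. Eur. Math. Soc. 9 (2007), 85–121; arXiv:math/0412299.

[4] C. Esteve-Yagüe, E. Zuazua, *Differentiability with respect to the initial condition for Hamilton–Jacobi equations*, arXiv:2110.11845.

[5] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math. 44 (1991), 375–417.

[6] Y. Brenier, *Extended Monge–Kantorovich theory*, in Optimal Transportation and Applications, Lecture Notes in Math. 1813, Springer, 2003.

[7] J. M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math. 14 (1966), 641–664.

[8] W. Gangbo, *An elementary proof of the polar factorization of vector-valued functions*, Arch. Rational Mech. Anal. 128 (1994), 381–399.

[9] K. Kuwada, *Duality on gradient estimates and Wasserstein controls*, J. Funct. Anal. 258 (2010), 3758–3774.

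[10] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. 128 (1997), 153–179.

[11] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France 93 (1965), 273–299.

[12] F. Otto, C. Villani, *Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality*, J. Funct. Anal. 173 (2000), 361–400.

[13] F. Santambrogio, *Optimal Transport for Applied Mathematicians*, Birkhäuser, 2015.

[14] G. Wolansky, *Optimal transportation in the presence of a prescribed pressure field*, arXiv:math-ph/0306070.
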